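# THE PRICE OF COUPLING: EXACT PARAMETER COUNTS FOR RECOVERING DECOUPLED STATE–POLICY OPTIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline reinforcement learning methods in the DICE family penalize the state-action occupancy with one joint divergence, whereas SUNDER penalizes state shift and policy shift separately. Retuning the joint coefficient is known not to reproduce the decoupled optimum in two cases: for KL under a differentiability hypothesis, and for other divergences at generic small rewards. We determine how much additional tuning a joint method needs. Consider almost any transition kernel on a finite state space $\mathcal S$ with at least six actions, any positive data distribution, and any analytic generator with $f''>0$. The number $N$ of parameters needed besides the coefficient is exactly $0$ for KL with equal weights, $|\mathcal S|-1$ for KL with unequal weights, and $2(|\mathcal S|-1)$ for every other divergence. With fewer parameters, every regular family of coordinatewise convex penalties fails for almost every reward whose optimum has full support, with no restriction on reward scale. Recovery to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-N})$ different penalties. We also prove global non-recoverability by the standard joint penalty with as few as two actions.

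## 1 INTRODUCTION

Distribution correction estimation (DICE) began as a tool for evaluating a policy from logged data (Nachum et al., 2019). Later methods use it to maximize reward (Lee et al., 2021) or state entropy (Lee et al., 2025), under a divergence penalty between the learned occupancy and the data. Penalizing the conditional policy is also convex in the occupancy (Neu et al., 2017), and Grytskyy et al. (2023) developed the duality theory for mixtures of state and action entropy. SUNDER (Anonymous, 2027) treats general $f$-divergences, with a weight $\alpha$ on policy shift and a weight $\beta$ on state shift. The choice between policy and occupancy penalties also matters for reward hacking (Laidlaw et al., 2025) and for semi-gradient DICE (Kim et al., 2025).

The closest results to ours are the two non-recoverability theorems of Anonymous (2027), both for $\alpha\ne\beta$. Their Theorem 1 shows that no joint KL coefficient recovers the decoupled optimum, provided a two-budget value function is differentiable. Their Theorem 2 covers generators that are $C^2$ near $1$. It requires data satisfying the Bellman flow equations, and it applies to sufficiently small multiples of almost every reward. In both theorems, the joint method may tune only one scalar.

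Would a second scalar close the gap, given that the decoupled objective has only two? We show that the required number grows with the state space, and we compute it exactly (Theorem 1). Our joint competitor may change its divergence, reweight the data, add reward bonuses, and use a different penalty at each state-action pair. It may choose all its parameters after seeing the reward. The result is global and quantitative, and it allows concave task objectives and data that violate the flow equations.

We then study competitors that keep the original buffer as their reference. For flow-feasible data and any dynamics that actions can influence, the standard joint penalty succeeds on a positive-measure set of rewards with full-support optima if and only if $f$ is KL and $\alpha=\beta$ (Theorem 2). This settles the equal-weight case, which second-order expansions cannot detect. It is related to chain-rule characterizations of KL (see Csiszár, 2008), but uses only one reference distribution and one flow polytope. Finally, Proposition 1 gives an open set of rewards on which all $f$-divergences fail simultaneously.

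## 2 PRELIMINARIES

**Problem Setup and Notation.** The MDP has finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, initial distribution $d_0$, and discount $\gamma\in(0,1)$. Every state is reachable. For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, write $\hat x(s)=\sum_a x(s,a)$. The buffer $q$ is any positive probability distribution on $\mathcal S\times\mathcal A$, and $\pi_B=q/\hat q$. The occupancies form the polytope
$$\mathcal C_{\rm flow}=\Big\{\rho\ge0:\ \hat\rho=(1-\gamma)d_0+\gamma\sum_{s,a}\rho(s,a)P(\cdot|s,a)\Big\}.$$
Let $M$ be the set of its positive elements. For $\rho\in M$, put
$$d=\hat\rho,\qquad \pi=\rho/d,\qquad u=\pi/\pi_B,\qquad v=d/\hat q.$$

**Feasible Directions.** Let $T$ be the tangent space of $M$. Fix an action $a_0$ with transition matrix $P_{a_0}$. Then $x\in T$ if and only if
$$(I-\gamma P_{a_0}^\top)\hat x=\gamma\sum_{s}\sum_{a\ne a_0}x(s,a)\big[P(\cdot|s,a)-P(\cdot|s,a_0)\big].\tag{1}$$
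The entries $x(s,a)$ with $a\ne a_0$ are therefore free coordinates on $T$. Define
$$Y=\{\hat x:x\in T\},\quad K=\{x\in T:\hat x=0\},\quad \Delta=\operatorname{span}\{P(\cdot|s,a)-P(\cdot|s,a')\}_{s,a,a'}.$$
Vectors in $Y$ sum to zero, and Eq. 1 gives $k:=\dim Y=\dim\Delta\le|\mathcal S|-1$. We assume $k\ge1$, which says that some choice of action affects the transitions. Then $\dim T\ge|\mathcal S|\ge2$ and $K\neq\{0\}$. Gradients and rewards are identified with their orthogonal projections onto $T$. Volumes refer to Lebesgue measure on $T$ or $M$.

**Decoupled Optimization.** The generator $f$ is real analytic on $(0,\infty)$, with $f(1)=0$ and $f''>0$, and is extended to $0$ by its limit. Examples include KL, reverse KL, $\chi^2$, squared Hellinger, and Jensen–Shannon. Set
$$\omega(t)=tf''(t).$$
We say that $f$ *is KL* if $\omega$ is constant, that is, if $f(t)=ct\log t+c'(t-1)$. For $\alpha>0$ and $\beta\ge0$, the decoupled penalty is
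$$\Omega=\alpha D_\pi+\beta D_s,\qquad D_\pi=\sum_{s,a}d\,\pi_Bf(u),\qquad D_s=\sum_s\hat q\,f(v).$$
Unvisited states contribute zero to $D_\pi$. The task objective is $J_r(\rho)=G(\rho)+\langle r,\rho\rangle$, where $G$ is concave and continuous on $\mathcal C_{\rm flow}$ and $C^2$ on $M$.

Both $D_\pi$ and $D_s$ are convex, and
$$\nabla^2D_\pi(x,x)=\sum_{s,a}\rho\,\omega(u)\,(x/\rho-\hat x/d)^2.$$
For $x\in T$, this vanishes only if $x=\hat x\pi$. In that case $\hat x=\gamma P_\pi^\top\hat x$, so $x=0$. Hence $\Gamma=\nabla\Omega-\nabla G$ has positive definite derivative on the convex set $M$, and is a $C^1$ diffeomorphism onto an open set $\mathcal R\subseteq T$. This reward–occupancy correspondence is standard in inverse RL (e.g., Schlaginhaufen & Kamgarpour, 2023).

The set $\mathcal R$ consists of the rewards whose decoupled optimum has full support. For $r\in\mathcal R$, the unique maximizer of $J_r-\Omega$ is $\rho_r=\Gamma^{-1}(r)$.

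If $f'(0^+)=-\infty$, then $\mathcal R=T$. Indeed, a maximizer exists by upper semicontinuity. If it lay outside $M$, reachability would give a pair with $d(s)>0=\rho(s,a)$. On moving toward a point of $M$, the corresponding term of $D_\pi$ has slope $-\infty$, while the other convex terms have slopes bounded above. This contradicts optimality. Every example above except $\chi^2$ has $f'(0^+)=-\infty$.

**Joint Optimization.** A *joint regularizer* is a function
$$R(\rho)=\sum_{s,a}R_{s,a}(\rho(s,a)),$$
where each $R_{s,a}$ is convex on $[0,1]$ and is finite and differentiable on $(0,1)$. The standard example is $D(\rho)=D_f(\rho\|q)=\sum q f(\rho/q)$.

We say that $R$ *recovers* $r\in\mathcal R$ if $\rho_r$ maximizes $J_r-\eta R$ for some $\eta>0$. By concavity, this is equivalent to $\nabla\Omega(\rho_r)=\eta\nabla R(\rho_r)$. The *recovery error* is
$$e_R(r)=\inf_{\eta>0}\|\nabla\Omega(\rho_r)-\eta\nabla R(\rho_r)\|.$$
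It measures how far the reward must be changed before a tuned joint problem returns $\rho_r$.

A *regular $p$-parameter family* is a collection $(R_\theta)$ of joint regularizers indexed by an open set $\Theta\subseteq\mathbb R^p$, such that $\nabla R_\theta(\rho)$ is Lipschitz in $\theta$, uniformly on compact subsets of $\Theta\times M$. The family recovers $r$ if one of its members does. The coefficient $\eta$ is always free and is not counted in $p$.

We use one external fact: a real analytic function on a connected open set either vanishes identically or has a null zero set (Mityagin, 2020).

## 3 HOW MANY PARAMETERS DOES JOINT REGULARIZATION NEED?

In this section, we state the exact count, prove the lower bound, and construct families that attain it.

### 3.1 THE EXACT COUNT

We require that state visitation can be steered by two disjoint sets of actions.

**Assumption 1** (Two controlling pairs). The actions at each state can be labeled so that each of the collections $\{P(\cdot|s,2)-P(\cdot|s,1)\}_s$ and $\{P(\cdot|s,4)-P(\cdot|s,3)\}_s$ spans $\Delta$.

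If $|\mathcal A|\ge4$, the assumption holds with $k=|\mathcal S|-1$ for almost every $P$, since failure forces a nonzero polynomial minor to vanish. Define
$$N=\begin{cases}0&\text{if $f$ is KL and }\alpha=\beta,\\ k&\text{if $f$ is KL and }\alpha\ne\beta,\\ 2k&\text{if $f$ is not KL.}\end{cases}$$

**Theorem 1** (Exact price of coupling). *Let Assumption 1 hold. If $f$ is not KL, suppose also that $|\mathcal A|\ge6$.*

*(i) There is an open set $\mathcal R_0\subseteq\mathcal R$, with $\mathcal R\setminus\mathcal R_0$ null, that has the following property. For each compact $Q\subset\mathcal R_0$, there is a constant $C_Q$ such that, for all joint regularizers $R$ and all $\varepsilon>0$,*
$$\operatorname{vol}\{r\in Q:e_R(r)\le\varepsilon\}\le C_Q\,\varepsilon^N.$$

*(ii) Every regular family with fewer than $N$ parameters recovers only a null subset of $\mathcal R$.*

*(iii) Some regular $N$-parameter family recovers all of $\mathcal R$. For compact $Q\subset\mathcal R$ and $\varepsilon\le1$, one can choose $O(\varepsilon^{-N})$ of its members so that each $r\in Q$ has error at most $\varepsilon$ under one of them.*

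The constant $C_Q$ does not depend on $R$. Hence, if $Q\subset\mathcal R_0$ has positive volume, the shortest list of joint regularizers that reaches error $\varepsilon$ on a fixed positive fraction of $Q$ has length $\Theta(\varepsilon^{-N})$.

Part (i) also separates the optimizers themselves. Suppose $\rho'\in M$ maximizes $J_r-\eta R$, and $\nabla(\eta R-G)$ is $L$-Lipschitz between $\rho'$ and $\rho_r$. Subtracting the two optimality conditions gives $\|\rho'-\rho_r\|\ge e_R(r)/L$.

### 3.2 CURVATURE BETWEEN DISJOINT ACTION SETS

A joint regularizer has no interaction between different coordinates. We therefore examine an off-diagonal block of $\nabla^2\Omega$. This idea comes from factor analysis, where such blocks bound the rank attainable by changing a diagonal (Albert, 1944; Anderson & Rubin, 1956).

Let $\mathcal A_1=\{1,2,5\}\cap\mathcal A$ and $\mathcal A_2=\mathcal A\setminus\mathcal A_1$. Let $T_i$ be the space of vectors in $T$ supported on $\mathcal S\times\mathcal A_i$, and let $K_i=T_i\cap K$.

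**Lemma 1** (Available directions). *For $i=1,2$, the map $x\mapsto\hat x$ sends $T_i$ onto $Y$, and $K_i\ne\{0\}$. If $|\mathcal A|\ge6$, then $x\mapsto x(\cdot,5)$ sends $K_1$ onto $\mathbb R^{\mathcal S}$, and $x\mapsto x(\cdot,6)$ sends $K_2$ onto $\mathbb R^{\mathcal S}$.*

*Proof.* Use Eq. 1 with $a_0=1$. The free coordinates $x(\cdot,2)$ can produce any vector of $\Delta$ on the right side, which gives surjectivity onto $Y$. They can also cancel the contribution of any prescribed $x(\cdot,5)$, in which case $\hat x=0$. Finally, $\dim T_1\ge|\mathcal S|>k$. For $i=2$, use actions $3,4,6$ in place of $1,2,5$. □

Differentiating $\Omega$ in the ambient coordinates gives
$$\frac{\partial\Omega}{\partial\rho(s,a)}=\alpha f'(u(s,a))+b_\rho(s),\qquad b_\rho(s)=\alpha\,\mathbb E_{\pi_B(\cdot|s)}[f(u)-uf'(u)]+\beta f'(v(s)).\tag{2}$$
Mixed derivatives at different states vanish. At one state, for $a\ne a'$,
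$$\frac{\partial^2\Omega}{\partial\rho(s,a)\,\partial\rho(s,a')}=\frac{\lambda(s)-\alpha\omega(u(s,a))-\alpha\omega(u(s,a'))}{d(s)},$$
where $\lambda(s)=\alpha\mathbb E_{\pi(\cdot|s)}[\omega(u)]+\beta\omega(v(s))$. Introduce
$$\langle y,y'\rangle_d=\sum_s\frac{y(s)y'(s)}{d(s)},\quad (Wx)(s)=\sum_a\omega(u(s,a))x(s,a),\quad \ell(x)=\sum_{s,a}f'(u(s,a))x(s,a).$$
For $x\in T_1$ and $x'\in T_2$, we obtain
$$\nabla^2\Omega(x,x')=\langle\lambda\hat x,\hat x'\rangle_d-\alpha\langle Wx,\hat x'\rangle_d-\alpha\langle\hat x,Wx'\rangle_d.\tag{3}$$
For $x'\in K_2$, Eq. 2 gives $\langle\nabla\Omega,x'\rangle=\alpha\ell(x')$.

**Lemma 2** (Cross rank). *Under the hypotheses of Theorem 1, let $N\ge1$. For almost every $\rho\in M$, there are $x_1,\dots,x_N\in T_1$ such that*
$$\langle\nabla\Omega(\rho),\cdot\rangle,\quad\nabla^2\Omega(\rho)(x_1,\cdot),\quad\dots,\quad\nabla^2\Omega(\rho)(x_N,\cdot)$$
*are linearly independent functionals on $T_2$.*

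*Proof.* Suppose first that $f$ is KL, with $\omega\equiv c$. Equation 3 becomes $c(\beta-\alpha)\langle\hat x,\hat x'\rangle_d$. Choose $x_1,\dots,x_k\in T_1$ whose marginals form a basis of $Y$. By Lemma 1, the resulting $k$ functionals are independent on $T_2$. They all vanish on $K_2$.

Fix a nonzero $x'\in K_2$. The derivative of $\rho\mapsto\ell(x')$ in the direction $x'$ is $c\sum (x')^2/\rho>0$. Thus $\ell(x')\ne0$ almost everywhere, and wherever this holds the gradient functional is independent of the other $k$.

Now suppose that $f$ is not KL. Let $\Pi$ be the projection onto $Y$ that is orthogonal for $\langle\cdot,\cdot\rangle_d$. We claim that, for almost every $\rho$, both maps
$$L_i:K_i\to Y\times\mathbb R,\qquad L_ix=(\Pi Wx,\ \ell(x)),\qquad i=1,2,$$
are surjective. Their matrix entries are analytic in $\rho$, so it suffices to find one point of surjectivity for each map.

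Since $\omega$ is analytic and nonconstant, some $t\in(0,1)$ has $\omega(t)\ne\omega(1)$. Starting from $\pi_B$, multiply the probability of action $5$ by $t$ in every state, and give the removed mass to action $3$. At the occupancy of this policy, $u(s,1)=u(s,2)=1$ and $u(s,5)=t$. For $x\in K_1$ and $\zeta=x(\cdot,5)$, the identity $\hat x=0$ gives
$$L_1x=\Big([\omega(t)-\omega(1)]\,\Pi \zeta,\ \ [f'(t)-f'(1)]\sum_s\zeta(s)\Big).$$
Both bracketed factors are nonzero, and $\zeta$ is arbitrary by Lemma 1. Vectors in $Y$ sum to zero, so $\Pi d=0$. For $y\in Y$, the choice $\zeta=y+\tau d$ therefore has $\Pi \zeta=y$ and $\sum_s \zeta(s)=\tau$. Hence $L_1$ is surjective at this point. For $L_2$, move mass from action $6$ to action $1$ instead. This proves the claim.

Fix $\rho$ at which both maps are surjective. Choose $x_1,\dots,x_k\in T_1$ whose marginals form a basis of $Y$. Choose $x_{k+1},\dots,x_{2k}\in K_1$ whose images under $\Pi W$ form a basis of $Y$. Suppose that $x=\sum_jc_jx_j$ and $\tau\in\mathbb R$ satisfy
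$$\nabla^2\Omega(x,x')+\tau\langle\nabla\Omega,x'\rangle=0\qquad\text{for all }x'\in T_2.$$
For $x'\in K_2$, this reads $\langle\hat x,\Pi Wx'\rangle_d=\tau\ell(x')$. Surjectivity of $L_2$ forces $\hat x=0$ and $\tau=0$, so $c_1=\dots=c_k=0$. Equation 3 now gives $\langle\Pi Wx,\hat x'\rangle_d=0$ for all $x'\in T_2$. By Lemma 1, $\Pi Wx=0$, so the remaining coefficients vanish. □

### 3.3 FROM CURVATURE TO NON-RECOVERABILITY

*Proof of Theorem 1(i).* The case $N=0$ is immediate. Otherwise, let $M_0$ be the set of points at which the conclusion of Lemma 2 holds. It is open and has full measure in $M$. Set $\mathcal R_0=\Gamma(M_0)$.

Let $\xi(\rho)$ be the orthogonal projection of $\nabla\Omega(\rho)$ onto $T_2$, and let $\nu=\xi/\|\xi\|$. Fix $\rho^0\in M_0$, and let $X\subseteq T_1$ be the span of the vectors from Lemma 2. That lemma says that $\xi(\rho^0)\neq0$ and that the derivative of $\nu$ at $\rho^0$ is injective on $X$. By continuity of the derivative, there are $c>0$ and a ball $U$ around $\rho^0$, with closure in $M$, such that $\|\xi\|\ge c$ on $U$ and
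$$\|\nu(\rho)-\nu(\rho')\|\ge c\|\rho-\rho'\|\qquad\text{for }\rho,\rho'\in U\text{ with }\rho-\rho'\in X.\tag{4}$$
Neither $c$ nor $U$ depends on a joint regularizer.

Now fix $R$ and a slice $U\cap(\bar\rho+X)$. The coordinates in $\mathcal S\times\mathcal A_2$ are constant on this slice. Since $R$ is a sum over coordinates, the projection of $\nabla R$ onto $T_2$ is a constant vector $h$ there.

Let $\varepsilon<c/2$. If a point $\rho$ of the slice has $e_R(\Gamma(\rho))\le\varepsilon$, then $\|\xi(\rho)-\eta h\|\le2\varepsilon$ for some $\eta>0$. Therefore $h\ne0$, and
$$\Big\|\nu(\rho)-\frac h{\|h\|}\Big\|\le\frac{2\|\xi(\rho)-\eta h\|}{\|\xi(\rho)\|}\le\frac{4\varepsilon}c.$$
By Eq. 4, the set of such points in the slice has diameter at most $8\varepsilon/c^2$. Its $N$-dimensional volume is thus $O(\varepsilon^N)$.

The function $e_R$ is an infimum of continuous functions, so it is measurable. Fubini's theorem gives
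$$\operatorname{vol}\{\rho\in U:e_R(\Gamma(\rho))\le\varepsilon\}\le C_U\varepsilon^N,$$
with $C_U$ independent of $R$. Enlarging $C_U$ covers $\varepsilon\ge c/2$. Finitely many such balls cover $\Gamma^{-1}(Q)$, and $\Gamma$ has bounded Jacobian on each. □

*Proof of Theorem 1(ii).* Let $p<N$. Fix compact sets $Q\subset\mathcal R_0$ and $\Theta_0\subset\Theta$, and an integer $n$. Let $E$ be the set of rewards in $Q$ recovered with some $\theta\in\Theta_0$ and $\eta\le n$. Let $L$ be the Lipschitz constant of the family on $\Theta_0\times\Gamma^{-1}(Q)$.

Take an $\varepsilon$-net of $\Theta_0$ with $O(\varepsilon^{-p})$ points. Every $r\in E$ has error at most $nL\varepsilon$ under a member of the net. By (i), $E$ has outer measure $O(\varepsilon^{N-p})$ for all small $\varepsilon$, so it is null. Countably many choices of $(Q,\Theta_0,n)$ cover all recovered rewards in $\mathcal R_0$. □

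### 3.4 MATCHING FAMILIES

The upper bound freezes the state-level quantities in Eq. 2 at their optimal values. This adapts the reduction of a convex MDP to a linear reward (Zahavy et al., 2021).

*Proof of Theorem 1(iii).* Fix $r\in\mathcal R$, let $\rho=\rho_r$, and take $\eta=\alpha$. If $f$ is not KL, use the family
$$R_{\mu,b}(\rho')=D_f(\rho'\|\mu\pi_B)+\langle b,\hat\rho'\rangle,\qquad \mu\in\widehat M,\ b\in Y.$$
Here $\widehat M$, the set of state marginals of $M$, is open in a translate of $Y$. The family thus has $2k$ parameters. Choose $\mu=d$, and let $b$ be the Euclidean projection of $b_\rho/\alpha$ onto $Y$. Equation 2 gives $\nabla\Omega(\rho)=\alpha\nabla R_{\mu,b}(\rho)$ on $T$.

If $f$ is KL with $\omega\equiv c$, the chain rule gives $\Omega=\alpha D+(\beta-\alpha)D_s$. Use the $k$-parameter family $R_b(\rho')=D(\rho')+\langle b,\hat\rho'\rangle$, and let $b$ be the projection of $c(\beta/\alpha-1)\log v$ onto $Y$. When $\alpha=\beta$, the single regularizer $D$ suffices.

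These families have gradients that are smooth in the parameters and the occupancy, so they are regular. The chosen parameters depend continuously on $r$, and hence range over a compact set as $r$ ranges over $Q$. A net of this set with mesh proportional to $\varepsilon$ gives the required $O(\varepsilon^{-N})$ members. □

Thus, a joint method needs a state-dependent bonus to imitate decoupled KL. Beyond KL, adding a state-dependent reweighting of the buffer suffices, and no other regular parameterization uses fewer parameters.

## 4 RECOVERY WITH THE ORIGINAL BUFFER AS REFERENCE

### 4.1 WHEN DOES ONE COEFFICIENT SUFFICE?

For the competitor $D=D_f(\cdot\|q)$ studied by Anonymous (2027), we can drop Assumption 1 and allow two actions. Call a ratio $\beta/\alpha$ *exceptional* if $D$ recovers a subset of $\mathcal R$ of positive measure. Since $\Gamma$ is a diffeomorphism, this property depends on the weights only through their ratio.

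**Theorem 2** (Global non-recoverability). *In every MDP with $k\ge1$, at most one ratio is exceptional. If $f$ is KL, that ratio is $1$. If $f$ is not KL and $q\in\mathcal C_{\rm flow}$, no ratio is exceptional.*

*Proof.* At an exceptional ratio, $\nabla\Omega$ and $\nabla D$ are parallel on a set of positive measure. By analyticity,
$$\nabla\Omega\wedge\nabla D=0\quad\text{throughout }M.\tag{5}$$
If Eq. 5 held for two ratios, subtraction would give $\nabla D_s\wedge\nabla D\equiv0$. Fix a nonzero $x\in K$. We have $\langle\nabla D_s,x\rangle=0$ everywhere, while strict convexity gives $\langle\nabla D,x\rangle\ne0$ almost everywhere. Hence $\nabla D_s\equiv0$. This is impossible, because $D_s$ is strictly convex in $d$ and $k\ge1$. So Eq. 5 holds for at most one ratio. For KL, the chain rule makes the ratio $1$ exceptional.

It remains to refute Eq. 5 when $q$ is feasible and $f$ is not KL. Normalize $f'(1)=0$ and $f''(1)=1$. Write each $x\in T$ as
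$$x(s,a)=q(s,a)\,[y(s)+z(s,a)],\qquad y=\hat x/\hat q,\qquad \mathbb E_{\pi_B(\cdot|s)}[z]=0.$$
Every such $z$ occurs, and it determines $y$ linearly through
$$(I-\gamma P_{\pi_B}^\top)\hat x=\gamma\sum_{s,a}q(s,a)z(s,a)P(\cdot|s,a).$$
At $\rho=q+x$, we have $\rho/q=1+y+z$, $v=1+y$, and $u=1+z/(1+y)$.

We first show that $\alpha=\beta$. The Hessians $H_s$ and $H_\pi$ of $D_s$ and $D_\pi$ at $q$ have quadratic forms $\sum qy^2$ and $\sum qz^2$. The Hessian of $D$ is $H=H_s+H_\pi\succ0$, as in Anonymous (2027). The quadratic part of Eq. 5 makes every nonzero vector an eigenvector of $H^{-1}(\alpha H_\pi+\beta H_s)$. Thus $\alpha H_\pi+\beta H_s=\eta H$ for one scalar $\eta$. Restriction to $K$ gives $\eta=\alpha$, and $H_s\ne0$ then gives $\beta=\alpha$. Rescale so that both equal $1$.

We next examine the first order at which $f$ differs from KL. For some $n\ge3$ and $c\ne0$,
$$f(t)=t\log t-t+1+c(t-1)^n+O(|t-1|^{n+1}).$$
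The KL parts cancel by the chain rule, leaving
$$(D-\Omega)(q+x)=c\,\Phi(x)+O(\|x\|^{n+1}),\qquad\Phi(x)=\sum_{s,a}q\,[(y+z)^n-y^n-z^n].$$
The degree-$n$ part of $\nabla(D-\Omega)\wedge\nabla D=0$ gives $\nabla\Phi(x)\wedge Hx=0$. So $\Phi$ is constant on the ellipsoid $\langle x,Hx\rangle=1$, which is connected because $\dim T\ge2$. The homogeneous polynomial $\Phi$ vanishes on $K\ne\{0\}$, and therefore $\Phi\equiv0$.

Finally, we show that $\Phi\not\equiv0$. Since $k\ge1$, some $z_2$ supported on a single state $s_2$ induces $y_2\ne0$. Since $\sum_s\hat q y_2=0$, there is a state $s_1\ne s_2$ with $b:=y_2(s_1)\ne0$. Choose a nonzero $z_1$ supported on $s_1$, inducing $y_1$. Put $m_i=y_1(s_i)$, and let $Z_i=z_i(s_i,a)$ with $a\sim\pi_B(\cdot|s_i)$. Each $Z_i$ is centered and nonconstant.

Along $z=z_1+\tau z_2$, only the states $s_1$ and $s_2$ contribute to $\Phi$. The coefficient of $\tau$ is
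$$n\,\hat q(s_1)\,b\;\mathbb E\big[(m_1+Z_1)^{n-1}-m_1^{n-1}\big].$$
For odd $n$, this is nonzero by strict Jensen's inequality. The coefficient of $\tau^2$ is
$$\binom n2\Big(\hat q(s_1)\,b^2\,\mathbb E\big[(m_1+Z_1)^{n-2}-m_1^{n-2}\big]+\hat q(s_2)\,m_2^{n-2}\,\mathbb E[Z_2^2]\Big).$$
For even $n\ge4$, the first summand is positive and the second is nonnegative. In both cases $\Phi\not\equiv0$, a contradiction. □

For analytic $f$, this also yields the earlier small-reward theorem. Let $G=0$, let $q$ be feasible, and exclude the case of KL with equal weights. By the proof, $r\mapsto\|\nabla\Omega\wedge\nabla D\|^2(\rho_r)$ is a nonzero analytic function on the connected set $\mathcal R$, which contains $0$. Its leading Taylor term at $0$ is nonzero in almost every direction. In each such direction $r$, every segment $\{tr:0\le t\le t_1\}\subset\mathcal R$ contains only finitely many recovered rewards.

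### 4.2 CAN A DIFFERENT DIVERGENCE HELP?

The set of all generators is infinite-dimensional, so Theorem 1(ii) does not cover it. A direct comparison gives an obstruction for this class as well.

**Proposition 1** (Simultaneous failure of all divergences). *Let Assumption 1 hold, with $q\in\mathcal C_{\rm flow}$ and $\alpha\ne\beta$. For every $r$ in a nonempty open subset of $\mathcal R$, there is $\rho'\in M$ such that*
$$J_r(\rho')>J_r(\rho_r)\quad\text{and}\quad D_\varphi(\rho'\|q)\le D_\varphi(\rho_r\|q)\ \text{ for every convex }\varphi:(0,\infty)\to\mathbb R.$$
*Hence no choice of $\varphi$ and $\eta$ recovers $r$.*

*Proof.* By Lemma 1, choose $x\in T_1$ and $\delta\in T_2$ with $(\beta-\alpha)\langle\hat x,\hat\delta\rangle_{\hat q}>0$. We have $\nabla\Omega(q)=0$, and Eq. 3 gives
$$\nabla^2\Omega(q)(x,\delta)=\omega(1)(\beta-\alpha)\langle\hat x,\hat\delta\rangle_{\hat q}>0.$$
Choose a small $t>0$, and then a small $t'>0$. The point $\rho=q+tx-t'\delta$ lies in $M$ and satisfies
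$$\langle\nabla\Omega(\rho),\delta\rangle>0,\qquad \delta(s,a)\,[q(s,a)-\rho(s,a)]>0\ \text{ whenever }\delta(s,a)\ne0.$$
These strict inequalities persist on a neighborhood $U$ of that point.

For $r\in\Gamma(U)$, set $\rho'=\rho_r+\tau\delta$ with $\tau>0$ small. Since $\nabla J_r(\rho_r)=\nabla\Omega(\rho_r)$, the task objective increases. Each coordinate of $\rho'$ lies between those of $\rho_r$ and $q$. Subtracting a multiple of $t-1$ from $\varphi(t)$ leaves $D_\varphi$ unchanged, so we may assume that $\varphi$ is minimized at $1$. Then no term of $D_\varphi$ increases. □

## 5 CONCLUSION

We determined what joint regularization needs in order to reproduce decoupled state–policy optimization. For generic dynamics with at least six actions, it needs exactly $0$, $|\mathcal S|-1$, or $2(|\mathcal S|-1)$ extra parameters, according to the divergence and the weights. Below this count, almost no full-support optimum is recovered, and at this count all of them can be.

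**Limitations and Future Work.** The results concern population objectives in finite MDPs. They hold for almost every reward and do not decide a prescribed one, such as $r=0$. The exact count remains open for fewer than four actions under KL, and for fewer than six otherwise. We assume that $f$ is analytic, whereas the earlier local theorem needs only two derivatives. Appendix A shows that the global statements fail for some $C^\infty$ generators.

## A THE ROLE OF THE HYPOTHESES

**Analyticity.** Take two states and six actions. Odd actions lead to the first state and even actions lead to the second, so Assumption 1 holds. Let $q$ be the occupancy of the uniform policy. Moving mass between actions of equal parity changes $u$ and leaves $v$ fixed. We can therefore choose $\rho^0\in M$ at which no value of $v$ equals a value of $u$ or of $\rho^0/q$.

Let $\psi\in C_c^\infty(0,\infty)$ equal $1$ near the values of $v$, and $0$ near the values of $u$ and $\rho^0/q$. For small $\sigma>0$, the generator $f(t)=(1+\sigma\psi(t))\,t\log t$ is smooth and has $f''>0$. With $\alpha=1+\sigma$ and $\beta=1$, the KL chain rule gives $\Omega=\alpha D$ near $\rho^0$. Thus $D$ recovers an open set of rewards although $\alpha\ne\beta$.

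**Dynamics.** Start at a root whose actions lead to distinct absorbing states. The occupancy of the state reached by action $a$ is $\gamma\rho(\mathrm{root},a)/(1-\gamma)$. Hence $D_s$ is a sum of convex functions of single coordinates. For KL with $\beta>\alpha$, the penalty $\Omega=\alpha D+(\beta-\alpha)D_s$ is then itself a joint regularizer. Theorem 1 therefore needs a condition on the dynamics, however many actions there are.

**Number of actions.** The family $D+\langle b,\cdot\rangle$ with $b\in T$ recovers every reward in $\mathcal R$. With two actions, it has $|\mathcal S|$ parameters. This is fewer than $2k$ when $k=|\mathcal S|-1\ge2$, so the count $2k$ cannot hold for all action-set sizes.

**Full support.** For $f(t)=(t-1)^2$, both $\Omega$ and $D$ are Lipschitz on $\mathcal C_{\rm flow}$. Let $G=0$, and take a reward with a unique optimal vertex. For a sufficiently large multiple of this reward, and for all rewards near that multiple, both regularized problems return that vertex. The restriction to $\mathcal R$ therefore cannot be dropped for $\chi^2$.
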